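# Integer rounding on long rolls: sharp limits for the cutting stock problem

Claude

*Autonomous unpublished manuscript*

Marcotte proved that cutting stock problems with two piece lengths have the integer round-up property, and reported that rounding up errs by at most one when the roll is long compared with the pieces. We determine how far these statements can be improved. For three integer lengths $a_1,a_2,a_3$, the property holds for all demands whenever the roll length $b$ exceeds $a_1a_2a_3/(a_1+a_2+a_3-1)$. We construct infinitely many triples for which it fails at exactly this value. For four lengths there is in general no such threshold. For the lengths $1,2,\ldots,A$, where $32\le A\le b$, the property holds for all demands if and only if every length divides $b$.

*Key words:* Cutting Stock Problem, Integer Rounding, Knapsack Polyhedron, Integral Decomposition.

## 1. Introduction

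Let $a_1,\ldots,a_n$ (the piece lengths) and $b$ (the roll length) be positive integers with $a_i\le b$. A *pattern* is a vector $x\in\mathbb Z^n_+$ with $ax\le b$, and $P$ denotes the convex hull of the patterns. If $M$ has the patterns as its rows, the cutting stock problem with demand $w\in\mathbb Z^n_+$ is

$$\min\{1\cdot y \mid yM\ge w,\ y\ge 0,\ y\text{ integral}\}.\tag{CS}$$

Following Marcotte (1985), we say that $(a_1,\ldots,a_n:b)$ has the *integer round-up* (IRU) *property* if, for every $w$, rounding up the value of the linear relaxation gives the value of (CS). By a theorem of Baum and Trotter (1981), this happens exactly when, for each positive integer $k$, every integral point of $kP$ is a sum of $k$ patterns.

Marcotte established the property for two lengths, and for more lengths under divisibility assumptions. She also reported that the value of (CS) exceeds the rounded bound by at most one when $b$ is large compared with the $a_i$. This raises the question of when a long roll makes the extra unit unnecessary.

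The property does not hold in general (Marcotte (1986)). Fieldhouse (1990) showed that it fails for $(6,10,15:30)$. Rietz, Scheithauer and Terno (2002) constructed families of counterexamples, and Ripatti and Kartak (2020) found by computer that the shortest roll admitting one has length 16. Recent preprints show that the error is unbounded over all instances (OpenAI (2026), Ripatti (2026)). We know of no earlier result which gives the IRU property for three arbitrary lengths on all sufficiently long rolls.

We ask for the *longest* roll on which given lengths fail. Section 2 contains the geometric tools. In Section 3 we answer the question for every triple of lengths, and deduce that failure requires

$$b\le\frac{a_1a_2a_3}{a_1+a_2+a_3-1}.$$

Fieldhouse's example turns out to be the first member of an infinite family attaining this bound. Section 4 gives four lengths which fail on arbitrarily long rolls. Section 5 shows that the lengths $1,\ldots,A$, with $A\ge32$, fail on every roll except the multiples of $\operatorname{lcm}(1,\ldots,A)$.

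## 2. Preliminary lemmas

A tetrahedron with integral vertices is *empty* if it contains no other integral point. Every three-dimensional integral polytope can be triangulated by empty tetrahedra. We use the following theorem of White (1964): *for every empty tetrahedron there is a linear form with integer coefficients whose values on the vertices are two consecutive integers.*

The first lemma is well known (see Bruns, Gubeladze and Trung (1997)).

**Lemma 2.1.** *Let $P\subset\mathbb R^3$ be a three-dimensional integral polytope. If every integral point of $2P$ is a sum of two integral points of $P$, then for all $k\ge1$ every integral point of $kP$ is a sum of $k$ integral points of $P$.*

**Proof.** Let $k\ge3$ and let $w\in kP$ be integral. Write $w=\sum\lambda_iv^i$, where $v^1,\ldots,v^4$ span an empty tetrahedron in $P$, $\lambda_i\ge0$ and $\sum\lambda_i=k$. If all $\lambda_i<1$, then $k=3$ and $\sum(1-\lambda_i)v^i$ is an integral interior point of the tetrahedron. Hence some $\lambda_i\ge1$, and we apply induction to $w-v^i\in(k-1)P$. □

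The next lemma depends on there being only three inequalities. It is in the spirit of Scarf's (1981) analysis of integer programs with two variables. Related planar questions are treated by Haase, Nill, Paffenholz and Santos (2008).

**Lemma 2.2.** *Let $f_1,f_2,f_3$ be linear forms on $\mathbb R^3$, and let*

$$U=\{x\mid f_i(x)\ge l_i,\ i=1,2,3\},\qquad V=\{x\mid f_i(x)\le h_i,\ i=1,2,3\}.$$

*Suppose that $p,q\in U$ and $r,s\in V$ are integral and that the segments $[p,q]$ and $[r,s]$ meet. Then $U\cap V$ contains an integral point.*

**Proof.** Suppose not. For every such quadruple we then have $p,q\notin V$ and $r,s\notin U$. The two segments are therefore not parallel, and they cross at a point $z$ interior to both. Choose the quadruple which minimizes the positive integer $\|(q-p)\times(s-r)\|^2$.

We claim that $t=p+q-r$ is not in $U$. Let $\eta$ be an affine function on the plane of the segments which vanishes at $r$ and $s$ and satisfies $\eta(p)<0<\eta(q)$. Then $\eta(t)=\eta(p)+\eta(q)$ lies strictly between $\eta(p)$ and $\eta(q)$, and one of $[p,t]$ and $[t,q]$ meets the line $rs$. The intersection of this line with $U$ is convex and contains $z$ but neither $r$ nor $s$, so it lies in $[r,s]$. Thus, if $t\in U$, one of $[p,t]$ and $[t,q]$ meets $[r,s]$. Since $\eta$ varies less along that segment than along $[p,q]$, this contradicts minimality. The claim follows, and likewise $p+q-s\notin U$.

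By the claim, $f_i(p)+f_i(q)-f_i(r)<l_i$ for some $i$. Hence $f_i(r)$ exceeds both $f_i(p)$ and $f_i(q)$. It then exceeds $f_i(z)$, and consequently also $f_i(s)$. So $r$ is the unique maximizer of one of the forms among the four points. The same is true of $s$.

Since $p\notin V$, some form is greater at $p$ than at $r$ and $s$. As before, $p$ is its unique maximizer among the four points, and the same argument applies to $q$. But three forms cannot have four unique maximizers. □

**Lemma 2.3.** *Let $P\subset\mathbb R^3$ be a three-dimensional integral polytope, and let $C\supseteq P$ be defined by three linear inequalities. Then every integral $w\in2P$ is a sum of two integral points of $C$.*

**Proof.** Write $w=\sum\lambda_iv^i$ as in Lemma 2.1, now with $\sum\lambda_i=2$. If some $\lambda_i\ge1$, take $v^i$ and $w-v^i$.

Assume that all $\lambda_i<1$. Then all $\lambda_i>0$. Indeed, if $\lambda_4=0$, say, then $\sum_{i\le3}(1-\lambda_i)v^i$ is an integral point of the tetrahedron other than a vertex.

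By White's theorem the vertices lie on two consecutive levels of an integral form. Since $w$ is integral, the total weight on each level is an integer, hence equal to 1. Each level therefore carries two vertices, and after renumbering $w\in[v^1,v^2]+[v^3,v^4]$. Thus $[v^1,v^2]$ meets $[w-v^3,w-v^4]$. Apply Lemma 2.2 with $U=C$ and $V=w-C$. □

## 3. Cutting stock problems of the form $(a_1,a_2,a_3:b)$

Fix $a=(a_1,a_2,a_3)$ and put $\sigma=a_1+a_2+a_3$. We regard waste as pieces of length $a_0=1$, and set

$$\Lambda=\Big\{z\in\mathbb Z^4\ \Big|\ \sum_{i=0}^3a_iz_i=0\Big\}.$$

Deleting coordinate 0 identifies $\Lambda$ with $\mathbb Z^3$. When $i,j,k$ occur together, they stand for $1,2,3$ in some order.

Call an integral $3\times3$ matrix $R=(r_{ki})$ *critical* for $a$ if

- $\det R=\pm1$;
- its diagonal entries are positive and its other entries are negative;
- all three components of $Ra$ are negative.

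Putting $r_{k0}=-(Ra)_k$, we see that a critical matrix is the same thing as a basis $r^1,r^2,r^3$ of $\Lambda$ whose vectors $r^k=(r_{k0},\ldots,r_{k3})$ have the signs

$$\begin{pmatrix}+&+&-&-\\+&-&+&-\\+&-&-&+\end{pmatrix}.\tag{3.1}$$

Every vector of three signs agrees, up to negation, with exactly one column of (3.1).

Let $m_i=\sum_k|r_{ki}|$ for $i=0,\ldots,3$. Let $E$ be the sum of $|r_{ki}|a_i$ over the six off-diagonal entries of $R$. The positive and negative parts of each $r^k$ have the same total length, so we may define

$$b(R)=\frac12\sum_{i=0}^3a_i(m_i-2)=E-\sigma-1.\tag{3.2}$$

We shall show that the longest roll on which $a$ fails is the largest of the numbers $b(R)$.

It is convenient to centre the patterns at half the demand. Given $b$ and a demand $(w_1,w_2,w_3)$, adjoin $w_0=2b-\sum_{i=1}^3a_iw_i$. To each $x\in\mathbb Z^3$ adjoin $x_0=b-ax$. Then $z=2x-w$ runs through

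$$L=\{z\in\Lambda\mid z\equiv w \pmod 2\},$$

which is a coset of $2\Lambda$. The vector $x$ is a pattern exactly when $z\ge-w$. Replacing $x$ by $w-x$ replaces $z$ by $-z$.

Call $w\in\mathbb Z^4_+$, with $\sum_{i=0}^3a_iw_i=2b$, an *obstruction* for $b$ if

(a) $0$ lies in the convex hull of $\{z\in L\mid z\ge-w\}$, and

(b) no $z\in L$ satisfies $-w\le z\le w$.

These conditions say that the demand lies in $2P$ but is not a sum of two patterns. By Lemma 2.1, $(a_1,a_2,a_3:b)$ lacks the IRU property if and only if there is an obstruction for $b$. Lemma 2.3 takes the following form.

**Lemma 3.3.** *Suppose that* (a) *holds, and that three linear forms satisfy $g_k(z)\ge-c_k$ for all $z\in L$ with $z\ge-w$. Then some $z\in L$ satisfies $|g_k(z)|\le c_k$ for $k=1,2,3$.* □

We first construct counterexamples.

**Lemma 3.4.** *If $R$ is critical for $a$, then $b(R)\ge\max a_i$ and $(a_1,a_2,a_3:b(R))$ lacks the* IRU *property.*

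**Proof.** Take $w_i=m_i-2\ge1$ for $i=0,\ldots,3$. Since $r^1+r^2+r^3\equiv w\pmod2$, the set $L$ consists of the vectors $z=\sum t_kr^k$ with all $t_k$ odd. The signs of $t$ agree up to negation with some column $i$ of (3.1), and then $|z_i|\ge m_i>w_i$. This proves (b).

For $i=0,\ldots,3$ let $z^i=\sum_k\operatorname{sgn}(r_{ki})\,r^k\in L$. Then $z^i_i=m_i$. For $l\ne i$, the three terms of $z^i_l$ do not all have the same sign, so $|z^i_l|\le m_l-2$. Hence $z^i\ge-w$. Each row of (3.1) has two signs of each kind, so $\sum_iz^i=0$. This proves (a).

Finally, the pattern corresponding to $z^i$ has $x_i=w_i+1>0$, so $a_i\le b(R)$. □

The main step is to show that no counterexample has a longer roll than these.

**Lemma 3.5.** *If $(a_1,a_2,a_3:b)$ lacks the* IRU *property, then $b\le b(R)$ for some matrix $R$ critical for $a$.*

**Proof.** Let $w$ be an obstruction for $b$, and let $e^0,\ldots,e^3$ be the unit vectors.

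(i) *Enlarging the obstruction.* Replacing $w$ by $w+2e^i$ and $b$ by $b+a_i$ leaves $L$ unchanged and preserves (a). Apply Lemma 3.3 to the three coordinates other than $i$, that is, to a corner relaxation in the sense of Gomory (1969). It gives $z\in L$ with $|z_l|\le w_l$ for all $l\ne i$. Thus (b) is lost after finitely many such replacements.

For $i=1,2,3$ in turn, we make the replacement as often as (b) allows. This does not decrease $b$. Since $L=-L$, we may now assume that there are $z^1,z^2,z^3\in L$ with

$$z^i_i=w_i+2,\qquad |z^i_l|\le w_l\quad(0\le l\le3,\ l\ne i).\tag{3.6}$$

(ii) *A fourth vector.* For $j=1,2,3$, the vector $z^j-2e^j+2a_je^0$ lies in $L$. It respects the bounds of (b) in coordinates $1,2,3$, and the lower bound in coordinate 0. Hence $z^j_0+2a_j>w_0\ge0$. As $z^j\in\Lambda$, it follows that

$$a_iz^j_i=-(z^j_0+2a_j)-a_jw_j-a_kz^j_k<a_kw_k-a_jw_j.$$

Exchanging $j$ and $k$ and adding, we find $z^j_i+z^k_i<0$. This sum is even, so

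$$-2w_i\le z^j_i+z^k_i\le-2.$$

Consequently the vector $z^0=-(z^1+z^2+z^3)\in L$ satisfies $|z^0_i|\le w_i$ for $i=1,2,3$. By (b) and parity, $|z^0_0|\ge w_0+2$.

Define

$$r^k=\tfrac12(z^0+z^k)=-\tfrac12(z^i+z^j)\in\Lambda.$$

The first expression shows that $r_{kk}>0$ and that $r_{k0}$ is nonzero with the sign of $z^0_0$. The second shows that $r_{ki},r_{kj}<0$. So the $r^k$ have the signs (3.1), except that column 0 may be negated.

Moreover $z^k=r^k-r^i-r^j$ and $z^0=r^1+r^2+r^3$. Define $m_0,\ldots,m_3$ as before, and put $\beta_k=|r_{k0}|$ and $\beta=\min_k\beta_k$. Then

$$w_i=m_i-2\quad(i=1,2,3),\qquad m_0-2\beta\le w_0\le m_0-2.\tag{3.7}$$

Here the lower bound on $w_0$ comes from $|m_0-2\beta_k|=|z^k_0|\le w_0$.

(iii) *The $r^k$ form a basis of $\Lambda$.* They are linearly independent, because a nontrivial combination is nonzero in a column whose signs match its coefficients up to negation.

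Suppose that $u=\sum s_kr^k\in\Lambda$ for some non-integral $s\in[0,1]^3$, and put $\ell(s)=\sum s_k\beta_k$. The vector $z^0-2u=\sum(1-2s_k)r^k$ lies in $L$. For $i=1,2,3$ its $i$th coordinate has absolute value less than $m_i$, hence at most $w_i$ by parity. By (b) and (3.7), $|m_0-2\ell(s)|>m_0-2\beta$. Thus every such $s$ satisfies

$$\ell(s)<\beta\qquad\text{or}\qquad\ell(s)>m_0-\beta\ge2\beta.\tag{3.8}$$

Replacing $s$ by $\mathbf 1-s$ if necessary, assume that $\ell(s)<\beta$. Then every $s_k<1$. Also every $s_k>0$. Otherwise $s+e^k$ would lie in $[0,1]^3$ and contradict (3.8), since

$$\beta\le\ell(s+e^k)<\beta_k+\beta\le m_0-\beta.$$

Let $s^{(h)}$ be the vector of fractional parts of $hs$, for $h=1,2,\ldots$. If $\ell(s^{(h)})<\beta$, then $\ell(s^{(h+1)})<2\beta$. Either $s^{(h+1)}=0$ or (3.8) applies to it, so in fact $\ell(s^{(h+1)})<\beta$. This inequality therefore holds for all $h$. But $s$ is rational, so some $s^{(h)}$ equals $\mathbf 1-s$, and $\ell(\mathbf 1-s)>m_0-\beta$. This contradiction proves (iii).

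In particular, $L$ consists of the vectors $z=\sum t_kr^k$ with all $t_k$ odd.

(iv) *Column 0 is positive.* Suppose that it is negative, and let $z=\sum t_kr^k\in L$ satisfy $z\ge-w$. If all $t_k$ were positive, we would have $z_0\le-m_0$. If $t_i,t_j>0>t_k$, we would have $z_k\le-m_k$. Both are excluded by (3.7), so at most one $t_k$ is positive.

Consider the linear forms and constants

$$g_k(z)=r_{ik}t_i+r_{jk}t_j=z_k-r_{kk}t_k,\qquad c_k=|r_{ik}|+|r_{jk}|-2\ge0.$$

If $t_k<0$, then $g_k(z)\ge-w_k+r_{kk}=-c_k$. If $t_k>0$, then $t_i,t_j<0$ and $g_k(z)>0$. So Lemma 3.3 gives a vector of $L$ with $|g_k|\le c_k$ for all $k$. Two of its three coefficients, say $t_i$ and $t_j$, have the same sign, and then $|g_k|\ge c_k+2$. This is a contradiction.

Hence the $r^k$ define a critical matrix $R$. By (3.7) and (3.2), $2b=\sum_{i=0}^3a_iw_i\le2b(R)$. □

**Lemma 3.9.** *If $R$ is critical for $a$, then $(\sigma-1)\,b(R)\le a_1a_2a_3$.*

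**Proof.** Let $\delta_k=r_{ii}r_{jj}-r_{ij}r_{ji}$. The four terms of $\det R$ which do not contain $r_{kk}$ are negative integers. Thus $-1\le\det R\le r_{kk}\delta_k-4$, and $\delta_k>0$. The off-diagonal entries $r_{ik}r_{kj}-r_{ij}r_{kk}$ of $\operatorname{adj}R$ are also positive. Since $(\det R)\,a=(\operatorname{adj}R)Ra<0$, we have $\det R=-1$.

Put $N_{ki}=|r_{ki}|a_i$ for $k\ne i$. Let $Q$ be the $3\times3$ matrix with off-diagonal entries $-N_{ki}$ and zero row sums. It has trace $E$ and determinant 0, and

$$R\operatorname{diag}(a_1,a_2,a_3)=Q-\operatorname{diag}(r_{10},r_{20},r_{30}).$$

The matrix on the left has determinant $-a_1a_2a_3$, and its principal minors of orders one and two are positive. Increasing a diagonal entry keeps these minors positive and increases the determinant. As every $r_{k0}\ge1$, we obtain

$$a_1a_2a_3\ge-\det(Q-I)=\tau-E+1,$$

where $\tau$ is the sum of the principal minors of order two of $Q$:

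$$\tau=\sum_{k=1}^3\big(N_{ik}N_{jk}+N_{ij}N_{jk}+N_{ji}N_{ik}\big).$$

Write $N_{ki}=a_i+D_{ki}$, so that $D_{ki}\ge0$ and $\sum D_{ki}=E-2\sigma$. As a polynomial in the $D_{ki}$, $\tau$ has constant term $\sigma^2$, every linear coefficient equal to $\sigma$, and nonnegative quadratic coefficients. Hence $\tau\ge\sigma^2+\sigma(E-2\sigma)$, and

$$a_1a_2a_3\ge\sigma E-\sigma^2-E+1=(\sigma-1)(E-\sigma-1).$$

The lemma follows from (3.2). □

**Theorem 3.10.** *Let $a_1,a_2,a_3$ be positive integers, and consider roll lengths $b\ge\max a_i$.*

(i) *If no matrix is critical for $a$, then $(a_1,a_2,a_3:b)$ has the* IRU *property for every $b$. Otherwise the largest $b$ for which the property fails is the maximum of $b(R)$ over the critical matrices.*

(ii) *The property holds whenever $b>a_1a_2a_3/(a_1+a_2+a_3-1)$.*

(iii) *For every integer $t\ge1$, the problem*

$$(9t-3,\ 9t+1,\ 9t+6\ :\ 27t^2+9t-6)$$

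*lacks the* IRU *property and satisfies $b=a_1a_2a_3/(a_1+a_2+a_3-1)$.*

**Proof.** Parts (i) and (ii) follow from Lemmas 3.4, 3.5 and 3.9. For (iii), take

$$R=\begin{pmatrix}2t+2&-1&1-2t\\-1&2&-1\\-t&-1&t\end{pmatrix}.$$

Then $\det R=-1$ and $Ra=(-1,-1,-1)$, so $R$ is critical. We have $(m_0,\ldots,m_3)=(3,\,3t+3,\,4,\,3t)$, and (3.2) gives $b(R)=27t^2+9t-6=a_1a_3/3$. Since $\sigma-1=3a_2$, this equals $a_1a_2a_3/(\sigma-1)$. Now apply Lemma 3.4. □

The failing demand in (iii) is $(3t+1,\,2,\,3t-2)$. For $t=1$ we recover Fieldhouse's example. For $t=2$ we get $(15,19,24:120)$ with demand $(7,2,4)$.

**Corollary 3.11.** *A problem with three lengths, each at most $A$, has the* IRU *property if $b\ge A(A-1)/3$. For $A=15,24,33,\ldots$ there is such a problem which lacks it and has $b=A(A-9)/3$.*

**Proof.** If two lengths coincide, the property holds by Lemma 2.2 and Corollary 3.2 of Marcotte (1985). Otherwise the bound in Theorem 3.10(ii), which increases with each $a_i$, is at most

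$$\frac{A(A-1)(A-2)}{3A-4}<\frac{A(A-1)}3.$$

The second assertion is Theorem 3.10(iii) with $A=9t+6$. □

## 4. Cutting stock problems of the form $(a_1,a_2,a_3,a_4:b)$

Adding one length to Fieldhouse's example shows that Theorem 3.10(ii) has no analogue for four lengths.

**Theorem 4.1.** *For every integer $t\ge0$, the problem $(6,10,15,16:30+16t)$ lacks the* IRU *property.*

**Proof.** The polyhedron of $(6,10,15:30)$ is $\{x\ge0\mid 6x_1+10x_2+15x_3\le30\}$, and it contains $\frac12(4,2,1)$. Adding $t$ pieces of length 16 to each of its patterns shows that $w=(4,2,1,2t)\in2P$.

The total length of $w$ is $2b-1$. If $w$ were a sum of two patterns, their lengths would be $b$ and $b-1$. As $b$ is even, the pattern $x$ of length $b$ would not contain the piece of length 15. Reducing modulo 16 gives $6(x_1-x_2)\equiv14$, that is, $x_1-x_2\equiv5\pmod 8$. This is impossible because $-2\le x_1-x_2\le4$. □

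## 5. Cutting stock problems of the form $(1,2,\ldots,A:b)$, where $A\ge32$

These are Marcotte's master problems with the piece lengths cut off at $A$. By Lemma 2.1 of her paper, such a problem lacks the IRU property as soon as some subset of its lengths does.

Call an integer $d$ *admissible* if $d\ge16$ and $d\ne17,19$. The case $d=16$ of the next lemma is, as far as we recall, one of the instances of Ripatti and Kartak (2020).

**Lemma 5.1.** *For every admissible $d$ there is a multiset $W$ of positive integers less than $d$, with sum $2d$, such that*

(i) *two copies of $W$ can be split into four multisets, each with sum $d$ and at most four elements;*

(ii) *no submultiset of $W$ has sum $d$.*

**Proof.** Write $d=2h+e$, where $e=0$ for even $d$ and $e=5$ for odd $d$. Then $h\ge8$. Take

$$W=\{d-6,\ h,\ h-1,\ e,\ 3,\ 2,\ 2\},$$

omitting $e$ throughout if it is zero. For (i), use

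$$\{d-6,3,3\},\quad\{d-6,2,2,2\},\quad\{h,h,e\},\quad\{h-1,h-1,2,e\}.$$

If a submultiset had sum $d$, so would its complement, and one of the two would contain $d-6$. But no submultiset of the remaining elements has sum 6. □

**Lemma 5.2.** *Let $d$ be admissible, let $d<m\le A\le b$, and suppose that either*

(i) *$b\equiv d\pmod m$, or*

(ii) *$\gcd(b,m)=\gcd(d,m)$ and $b\ge3m$.*

*Then $(1,2,\ldots,A:b)$ lacks the* IRU *property.*

**Proof.** There is an integer $\lambda$ prime to $m$ with $\lambda d\equiv b\pmod m$. In case (i) we take $\lambda=1$. Replace each $c\in W$ by a piece whose length is the residue of $\lambda c$ in $\{1,\ldots,m-1\}$.

Each of the four multisets of Lemma 5.1 now has total length congruent to $b$ modulo $m$. This length is at most $b$: it equals $d$ in case (i), and it is less than $4m\le b+m$ in case (ii). Complete each multiset to length $b$ with pieces of length $m$, and let $w$ be half the sum of the four resulting patterns.

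Then $w\in2P$, and $w$ has total length $2b$. The pieces coming from $W$ have total length congruent to $2b$ modulo $m$, so the component of $w$ for the length $m$ is an integer. Thus $w$ is integral.

If $w$ were a sum of two patterns, both would have length $b$. Some submultiset of $W$ would then have sum congruent to $d$ modulo $m$. This sum lies in $[0,2d]$ and $m>d$, so it would equal $d$, contrary to Lemma 5.1. □

**Theorem 5.3.** *Let $32\le A\le b$. The problem $(1,2,\ldots,A:b)$ has the* IRU *property if and only if $b$ is a multiple of $\operatorname{lcm}(1,2,\ldots,A)$.*

**Proof.** Suppose first that $b$ is not such a multiple and that $b\ge3A$. Some prime power $q=p^e\le A$ does not divide $b$. Choose $m\le A$ as follows:

- if $q>32$ or $p\ge17$, take $m=q$;
- otherwise take $m=32,27,25,28,22,26$ for $p=2,3,5,7,11,13$ respectively.

In all cases $q$ divides $m$. Put $d=m-\gcd(b,m)$, so that $\gcd(d,m)=\gcd(b,m)$. If $q>32$, then $d\ge q(1-1/p)>24$. If $q\le32$ and $p\ge17$, then $d=p-1$ is even and at least 16. In the six remaining cases the possible values are these:

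| $m$ | 32 | 27 | 25 | 28 | 22 | 26 |
|---|---|---|---|---|---|---|
| $d$ | 16, 24, 28, 30, 31 | 18, 24, 26 | 20, 24 | 24, 26, 27 | 20, 21 | 24, 25 |

So $d$ is admissible and Lemma 5.2(ii) applies.

Now let $A\le b<3A$. For $b=32$, the multiset of Lemma 5.1 with $d=32$ is itself a failing demand. Otherwise Lemma 5.2(i) applies with the following choices:

- for $33\le b\le48$, take $m=b-16$ and $d=16$;
- for $49\le b<2A$, take $m=\lfloor b/2\rfloor+1$ and $d=b-m\ge24$;
- for $2A\le b<3A$, take $m=\lfloor b/3\rfloor+1$ and $d=b-2m\ge20$.

Conversely, let $b$ be a multiple of $\operatorname{lcm}(1,\ldots,A)$. Then $b\ge A(A-1)(A-2)(A-3)/6\ge A^3$. Let $w\in kP$ be integral, with $k\ge2$. Adding unit pieces, we may assume that its total length is $kb$. By induction on $k$, it suffices to show that any collection of total length $kb$ contains pieces which fill one roll exactly.

Some length $m$ contributes at least $kb/A\ge A^2$ to the total. The other pieces have total length divisible by $m$. Among any $m$ integers, some nonempty subfamily has sum divisible by $m$. These other pieces can therefore be divided into blocks of at most $m$ pieces, each block having length divisible by $m$ and at most $A^2$.

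Place blocks in a roll until none is left or the next one does not fit. The remaining room is a multiple of $m$. In the first case all unused pieces have length $m$, and there are enough of them to fill it. In the second case the room is less than $A^2$, so the pieces of length $m$ again suffice. □

## 6. Conclusion

Marcotte's theorem for two lengths extends to three lengths on every roll longer than $a_1a_2a_3/(a_1+a_2+a_3-1)$, and this bound is attained infinitely often. In terms of the longest piece $A$, the worst-case threshold is $A^2/3+O(A)$. The extra unit in her bound for long rolls can thus be dropped for three lengths, but not in general for four. With all lengths up to $A\ge32$ available, it can be dropped only for a set of roll lengths of density $1/\operatorname{lcm}(1,\ldots,A)$.

We have not determined whether 32 can be lowered in Theorem 5.3, nor which rolls shorter than the longest failing one fail for a given triple.
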